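# Worst Case and Average Minimax Redundancy for Arbitrary Classes of Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drmota and Szpankowski conjectured that the worst case minimax redundancy $R_n^*$ of a class of sources is asymptotically equivalent to its average minimax redundancy $\overline R_n$. We study this question for an *arbitrary set* of hidden Markov sources with at most $k$ states over a finite alphabet, without assuming smoothness, identifiability or positivity. If the hidden chains have mean hitting times at most $n/(8\log\log n)$, we prove that $R_n^*=\overline R_n+O(\log\log n)$. To the same accuracy, both then equal the logarithm of the number of sources in the class that $n$ letters can distinguish. If the hidden chains are unrestricted but every initial state is allowed, we prove that $R_n^*\le k\overline R_n+O(\log\log n)$. The constants depend only on $k$ and the alphabet size. Neither the factor $k$ nor the order of the uniform error term can be improved. With no hypothesis at all, the ratio can be unbounded even for stationary ergodic sources with two states. The main tool is a covering theorem for random products of positive matrices.

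**Index Terms:** Universal coding, minimax redundancy, minimax regret, hidden Markov sources, maximum likelihood distribution, metric entropy, products of nonnegative matrices.

## 1 Introduction

A universal code can be judged by its expected excess length, or by its excess length on the least favorable sequence. The first criterion leads to a channel capacity and the second to a sum of maximized likelihoods. This paper asks when the two give the same answer.

Let $\mathcal A$ be an alphabet of size $m\ge2$ and let $\mathcal S$ be a class of sources. All logarithms are natural. The average and the worst case minimax redundancies are

$$\overline R_n(\mathcal S)=\min_Q\sup_{P\in\mathcal S}D_n(P\|Q),$$

$$R_n^*(\mathcal S)=\min_Q\sup_{P\in\mathcal S}\max_{x\in\mathcal A^n}\log\frac{P(x)}{Q(x)}=\log\sum_{x\in\mathcal A^n}\sup_{P\in\mathcal S}P(x).\tag{1}$$

Here $Q$ ranges over distributions on $\mathcal A^n$, and $D_n$ is the Kullback divergence on $\mathcal A^n$. The last identity is due to Shtarkov [18]. Integer code lengths change either quantity by at most one bit. Clearly $\overline R_n\le R_n^*$.

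Drmota and Szpankowski [8] conjectured that a class with at least one unknown parameter satisfies

$$R_n^*(\mathcal S)\sim\overline R_n(\mathcal S),\tag{2}$$

and that for general classes the two sides have the same order. They proved (2) for the full classes of binary memoryless and Markov sources. Their method needs a bound on the expected maximal log-likelihood ratio. It also needs the normalized maximum likelihood distribution to be close to the convex hull of $\mathcal S$, which they checked by constructing explicit mixtures.

Precise results are known mainly for smooth parametric families [1, 13, 17, 20, 22, 23]. For general memoryless classes, Haussler and Opper [12] related $\overline R_n$ to Hellinger entropy. Mourtada [14] determined both redundancies, up to constant factors, for arbitrary sets of Gaussian shifts. On an infinite alphabet $\overline R_n$ can be finite while $R_n^*$ is infinite [3]. For the full class of hidden Markov sources, Han, Jiang and Wu [10] obtained upper and lower bounds of matching order.

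We consider all subclasses of hidden Markov sources. A *machine* is a family $T=(T_a)_{a\in\mathcal A}$ of nonnegative square matrices whose sum is stochastic. In state $i$ it emits $a$ and moves to state $j$ with probability $T_a(i,j)$. With an initial distribution $\pi$, it generates hidden states $Z_0,Z_1,\dots$ and letters $X_1,X_2,\dots$, and

$$P_{T,\pi}(x_1^n)=\pi T_{x_1}\cdots T_{x_n}\mathbf 1.\tag{3}$$

We write $P_{T,i}$ when $Z_0=i$. Let $\mathcal H_k$ be the set of sources generated by machines with at most $k$ states. Memoryless, Markov, finite tree and unifilar finite-state sources all have this form.

Every $\mathcal S\subseteq\mathcal H_k$ has $R_n^*(\mathcal S)=O(\log n)$. For classes with $\overline R_n$ of order $\log n$, the issue is therefore the leading constant. For thinner classes even the order is in question. A general $\mathcal S$ has no dimension or Fisher information, and it may concentrate near machines that are not identifiable. Moreover, the maximal log-likelihood ratio of hidden Markov models need not stay bounded [9].

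Our main finding is that these difficulties cost only $O(\log\log n)$. A larger gap can arise only from hidden states that a sample may fail to visit. If the hidden chains visit all their states well within the block, the two redundancies differ by $O(\log\log n)$ (Theorem 1). This gives (2) whenever the hitting times are bounded and a continuous parameter is present (Corollary 1). Without recurrence, but with a free initial state, the worst case can cost $k$ times the average, and no more apart from the same error term (Theorems 2 and 4).

The proofs rest on a covering theorem. On a typical output of a given hidden Markov source, all of $\mathcal H_k$ behaves like a list of $(\log n)^{O(1)}$ sources that can be fixed in advance. We prove this by induction on a form of rank. The induction was suggested by width reduction for read-once branching programs [4, 5, 19]. We also use barycentric spanners [2], random sampling as in computational geometry [6], and a version of Nummelin's splitting [15].

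Section 2 states the results. Section 3 proves the covering theorem, and Section 4 applies it to redundancy.

## 2 Summary of Main Results

Throughout, $C$ and $n_0$ denote constants that depend only on $k$ and $m$, unless stated otherwise. We do not estimate them. In Theorems 1–3 we assume $n\ge3$, and the class $\mathcal S\subseteq\mathcal H_k$ is nonempty and may depend on $n$. The machines in their hypotheses have at most $k$ states.

### 2.1 The Worst Case and the Average Minimax Redundancy

The *mean hitting time* of a machine is $\max_{i,j}\mathbf E[\min\{t\ge0:Z_t=j\}\mid Z_0=i]$. Let $\mathcal N_n(\mathcal S)$ be the largest number of sources in $\mathcal S$ whose laws on $\mathcal A^n$ have pairwise total variation distance greater than $1/2$.

**Theorem 1.** *Suppose that every source in $\mathcal S$ is generated by a machine with mean hitting time at most $n/(8\log\log n)$. Then any two of*

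$$\overline R_n(\mathcal S),\qquad R_n^*(\mathcal S),\qquad\log\mathcal N_n(\mathcal S)$$

*differ by at most $C\log\log n$.*

**Corollary 1.** *Let $\mathcal S\subseteq\mathcal H_k$ be a fixed class generated by machines with at most $k$ states and uniformly bounded mean hitting times. Suppose that the limiting frequency of some word takes, on $\mathcal S$, every value in an interval of positive length. Then $R_n^*(\mathcal S)\sim\overline R_n(\mathcal S)$.*

The average minimax regret of [8] lies between $\overline R_n$ and $R_n^*$, so both statements apply to it as well.

We say that $\mathcal S$ has a *free initial state* if each of its members is generated by a machine $T$ such that $P_{T,i}\in\mathcal S$ for every state $i$.

**Theorem 2.** *If $\mathcal S$ has a free initial state, then*

$$\overline R_n(\mathcal S)\le R_n^*(\mathcal S)\le k\,\overline R_n(\mathcal S)+C\log\log n.$$

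Both comparisons come from one inequality. We say that $\mathcal S$ has *exploration cost at most $\kappa$* at length $n$ if each of its members is generated by a machine $T$ with the following property. The states of $T$ are covered by sets $I_1,\dots,I_q$ with $q\le k$, and there are initial distributions $\pi_1,\dots,\pi_q$ such that

- $P_{T,\pi_j}\in\mathcal S$ for every $j$;
- the chain started from $\pi_j$ visits all states of $I_j$ by time $n/2$ with probability $p_j>0$;
- $\sum_j1/p_j\le\kappa$.

**Theorem 3.** *If $\mathcal S$ has exploration cost at most $\kappa$ at length $n$, then*

$$R_n^*(\mathcal S)\le\kappa\,(\overline R_n(\mathcal S)+1)+C\log\log n.$$

For example, stationary sources whose states all have probability at least $\delta$ have $\kappa\le k/\delta$, however slowly they mix.

The next result shows that the bounds are sharp and that some hypothesis is needed.

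**Theorem 4.** *Let $\mathcal A=\{0,1\}$.*

*(i) For each $k\ge2$ there is a fixed class in $\mathcal H_k$, with irreducible machines and a free initial state and containing all memoryless sources, such that along a sequence of lengths*

$$\overline R_n\le\tfrac12\log n+O(1),\qquad R_n^*\ge\tfrac k2\log n-O(\log\log n).$$

*Both bounds also hold for its subclass of stationary ergodic sources.*

*(ii) For each large $n$ there is a class in $\mathcal H_2$ that satisfies the hypotheses of Theorems 1 and 2 and has $\overline R_n=O(1)$ and $R_n^*\ge(1-o(1))\log\log n$.*

*(iii) There is a fixed class of stationary ergodic sources in $\mathcal H_2$ such that, along a sequence of lengths, $\overline R_n=O(\log\log n)$ and $R_n^*\ge(\frac12-o(1))\log n$.*

### 2.2 The Covering Theorem

**Theorem 5.** *For $n\ge n_0$ and $P\in\mathcal H_k$ there is a partition of $\mathcal H_k$ into at most $(\log n)^C$ classes with the following property. With $P$-probability at least $1-1/n$,*

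$$Q(X_1^t)\le\tfrac54\,Q'(X_1^t)+\tfrac1n\,P(X_1^t)\tag{4}$$

*simultaneously for all $t\le n$ and all $Q,Q'$ in a common class.*

This follows from a statement about matrices. Inequalities between matrices are entrywise. For positive matrices of the same size put

$$\Delta(M,M')=\max_{i,j,i',j'}\log\frac{M_{ij}M'_{i'j'}}{M'_{ij}M_{i'j'}}.$$

Thus $\Delta(M,M')\le\delta$ means that $\lambda M'\le M\le e^\delta\lambda M'$ for some $\lambda>0$. In particular, $\Delta$ is subadditive over products.

Fix $A\ge1$. Let $\Theta$ be the set of integer arrays $\theta=(\theta_{aij})$, with $a\in\mathcal A$ and $1\le i,j\le k$, such that $0\le\theta_{aij}\le An^2\log n$. Put $M_a(\theta)_{ij}=\exp(-\theta_{aij}/n^2)$. For a nonempty word $w$, let $M_w(\theta)$ be the product of these matrices along $w$, and put $\Delta_w(\theta,\theta')=\Delta(M_w(\theta),M_w(\theta'))$. A *factor* of a word is a block of consecutive letters.

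**Theorem 6.** *For $n\ge n_0$ and $P\in\mathcal H_k$ there is a partition of $\Theta$ into at most $(\log n)^C$ cells with the following property. With $P$-probability at least $1-n^{-2}$, we have $\Delta_w(\theta,\theta')\le1/\log n$ for every nonempty factor $w$ of $X_1^n$ and all $\theta,\theta'$ in a common cell. Here $C$ and $n_0$ may also depend on $A$.*

## 3 Analysis of Random Matrix Products

Let $n$ be large, and put $L=\log n$, $d=mk^2$ and $B=2AL$. Then $|\Theta|=n^{O(1)}$. Changing one index changes an entry of $M_w(\theta)$ by a factor at most $n^A$, so any two entries have ratio at most $e^B$.

A quantity is *polylogarithmic* if it is at most $L^{O(1)}$, and *negligible* if it is at most $n^{O(1)}e^{-L^2}$. In each lemma the implied constants of the conclusion depend only on $k,m,A$ and on those of the hypotheses. The lemmas are nested only a bounded number of times, so all constants are uniform over words and cells.

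### 3.1 Polynomial Approximation

A real function is *tame* on $U\subseteq\Theta$ if, on $U$, it differs negligibly from a polynomial in $\theta$ of polylogarithmic degree. A sum of $n^{O(1)}$ tame functions is tame. A positive matrix function is called tame if the logarithms of its entries are tame. Each $M_a$ is tame on $\Theta$.

**Lemma 1.** *Let $g$ be polylogarithmic, and let $U_1\supseteq U_2\supseteq\cdots$ be a finite chain of nonempty subsets of $\Theta$. There is a set $\Psi$ of polylogarithmically many polynomials of degree at most $g$ with the following property. For each $t$ there are $\theta_1,\dots,\theta_\rho\in U_t$ and $\psi_1,\dots,\psi_\rho\in\Psi$, with $\rho\le(g+1)^d$, such that on $U_t$*

$$|\psi_j|\le2,\qquad p=\sum_jp(\theta_j)\psi_j\quad\text{whenever }\deg p\le g.$$

**Proof.** Let $v(\theta)$ be the integer vector of all monomials of degree at most $g$. Go through the sets from the smallest to the largest, keeping a linearly independent list of vectors $v(\theta_j)$. If some $v(\theta)$ with $\theta$ in the current set is outside their span, append it. If it is in the span and has a coordinate of modulus greater than 2, exchange it for the corresponding member. Pass to the next set when neither move applies.

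The Gram determinant of the list is a positive integer of size at most $\exp(L^{O(1)})$, and each exchange multiplies it by more than 4. There are at most $(g+1)^d$ append moves. Hence only polylogarithmically many lists occur. For each list, extend its coordinate functionals linearly to the whole space and compose them with $v$. These polynomials form $\Psi$. ∎

We use the following bound of Warren [21], in the form that allows zero signs [16]: any $s\ge1$ real polynomials of degree at most $g\ge1$ in $d$ variables take at most $(O(sg))^d$ sign vectors.

Let $0<\delta<1$ with $1/\delta$ polylogarithmic, and put $\varepsilon=\delta/(2(B+1)(g+1)^d)$. The *partition generated by $\Psi$* classifies points by the signs of $\psi-j\varepsilon$, for $\psi\in\Psi$ and integers $|j|\le3/\varepsilon$. It has polylogarithmically many parts. If $M_w$ is tame on $U_t$ with degree at most $g$, then

$$\Delta_w(\theta,\theta')\le\delta\quad\text{for all }\theta,\theta'\in U_t\text{ in a common part}.\tag{5}$$

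Indeed, the logarithm of a ratio of entries is approximated by a polynomial bounded by $B+1$ on $U_t$. By Lemma 1, its values at $\theta$ and $\theta'$ differ by at most $\rho(B+1)\varepsilon\le\delta/2$.

**Lemma 2.** *Let $(f_\nu)$ be a finite family, of any size, of uniformly tame functions on $U$. If all $|f_\nu-f_{\nu'}|$ are uniformly polylogarithmic on $U$, then $\log\sum_\nu e^{f_\nu}$ is tame on $U$.*

**Proof.** Subtract one member from all members, and replace the differences by their polynomial approximations. By Lemma 1 we may then assume $f_\nu=\sum_{j\le\rho}a_{\nu j}y_j$. Here $y_j=\psi_j/2\in[-1,1]$ and $|a_{\nu j}|\le K$, with $K\ge1$ polylogarithmic.

Let $\Lambda(y)$ be the logarithm of the average over $\nu$ of $\exp(\sum_ja_{\nu j}y_j)$. When $|\operatorname{Re}y_j|\le2$ and $|\operatorname{Im}y_j|\le1/(K\rho)$, every exponent has imaginary part in $[-1,1]$. So $\Lambda$ is holomorphic there, and $|\Lambda|\le2K\rho+3$.

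Put $y_j=\cos\varphi_j$ and $\sigma=1/(2K\rho)$. Shifting contours bounds the Fourier coefficient of index $\alpha\in\mathbb Z^\rho$ by $(2K\rho+3)e^{-\sigma|\alpha|_1}$. The terms with $|\alpha|_1>g'$ therefore contribute at most

$$(2K\rho+3)\,e^{-\sigma g'/2}\,(5/\sigma)^\rho,$$

which is negligible for a polylogarithmic $g'$. The remaining sum is even in each $\varphi_j$, so it is a polynomial in $y$ of degree at most $g'$. ∎

In particular, a product of polylogarithmically many tame matrices, each with entry ratios $n^{O(1)}$, is tame. We use this repeatedly.

### 3.2 Rigid Matrices

A nonnegative matrix is *$(r,\eta)$-rigid* if it has an $r\times r$ submatrix with positive permanent in which one permutation carries a fraction at least $1-\eta$ of the permanent. For $\eta<1/2$ we call this permutation *dominant*. Rigidity is unchanged by multiplication by a positive scalar. If $M$ is $(r,\eta)$-rigid and $M\le M'\le\lambda M$, then $M'$ is $(r,\lambda^r\eta)$-rigid.

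**Lemma 3.** *Let $\eta<1/2$. If a product $GH$ of nonnegative matrices is $(r,\eta)$-rigid, then so are $G$ and $H$.*

**Proof.** Let $I$ and $J$ be the rows and columns of a rigid submatrix. Its permanent is the sum of

$$\prod_{i\in I}G_{i,\phi(i)}H_{\phi(i),\sigma(i)}$$

over bijections $\sigma:I\to J$ and maps $\phi$ from $I$ to the middle indices. Form one group of terms for each noninjective $\phi$, and one group for each image set of an injective $\phi$.

In a group of the first kind, exchanging the values of $\sigma$ at two indices with the same $\phi$-value preserves the weight. So no $\sigma$ carries more than half of such a group. Hence the dominant $\sigma$ carries a fraction at least $1-\eta$ of some group of the second kind with positive weight.

Within that group, $\sigma$ is the composition of two independent random bijections, distributed according to the terms of a permanent of $G$ and a permanent of $H$. The largest atom of the composition is no larger than the largest atom of either bijection. ∎

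A long product of nonrigid matrices is comparable to a nonnegative product of smaller inner dimension.

**Lemma 4.** *Fix $1\le r\le k$ and $0<\eta<1/2$, and put $q=\lceil(2B+2)^k\rceil+1$. Let $M_1,\dots,M_q$ be positive $k\times k$ matrices with entry ratios at most $e^B$, none of them $(r+1,\eta)$-rigid. Then there are nonnegative matrices $E$ and $F$, of sizes $k\times r$ and $r\times k$, such that*

$$EF\le M_1\cdots M_q\le C'EF,$$

*where $C'$ depends only on $k$ and $\eta$.*

**Proof.** The *type* of a positive vector $v$ is $(\lfloor\log(v_i/v_1)\rfloor)_i$. Consider the set of types of nonzero vectors in the cone generated by the columns of $M_1\cdots M_t$. These sets are nonempty, decrease with $t$, and have at most $(2B+2)^k$ elements. So they coincide at $t$ and $t+1$ for some $t<q$. With $\Phi=M_1\cdots M_t$, this gives a nonnegative matrix $H$ such that

$$e^{-1}\Phi\le\Phi M_{t+1}H\le e\Phi.$$

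Define constants by

$$C_k=1,\qquad\zeta_s=\frac{\eta}{k!\,(2e^2C_s)^k},\qquad C_{s-1}=C_s\max(2e^2C_s,\ e^k/\zeta_s).$$

A subscript $S$ selects the columns in $S$. Choose a smallest set $S$ such that $\Phi_SY\le\Phi\le C_{|S|}\Phi_SY$ for some nonnegative $Y$; the full set qualifies. If $s=|S|\le r$, take $E=\Phi_S$ and $F=YM_{t+1}\cdots M_q$, padded with zeros.

Suppose that $s>r$. Put $V=YM_{t+1}H_S$, and let $v_j$, $j\in S$, be the columns of $\Phi_S$. Then

$$\sum_iv_iV_{ij}\le ev_j,\qquad v_j\le eC_s\sum_iv_iV_{ij}.$$

By minimality of $S$, no nonnegative combination $u$ of the other columns satisfies $u\le v_j\le(C_{s-1}/C_s)u$. This has two consequences.

First, $V_{jj}>1/(2eC_s)$. Otherwise $u=e^{-1}\sum_{i\ne j}v_iV_{ij}$ would satisfy $u\le v_j\le2e^2C_su$.

Second, the product of the entries of $V$ along a simple cycle $i\to j\to\cdots\to i$ of length at least two is less than $\zeta_s$. Otherwise put $u=e^{-1}V_{ij}v_i$. Iterating $v_{i'}V_{i'j'}\le ev_{j'}$ along the rest of the cycle would give $u\le v_j\le e^ku/\zeta_s$.

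Also $V_{jj}\le e$. In a principal submatrix of $V$ of size $r+1$, the identity thus has weight at least $(2eC_s)^{-k}$, and every other permutation has weight at most $e^k\zeta_s$. So $V$ is $(r+1,\eta)$-rigid. By Lemma 3, so is $M_{t+1}$, a contradiction. ∎

### 3.3 Long Rigid Products

The next lemma passes from products of polylogarithmic length to products of length up to $n$.

**Lemma 5.** *For each $r\le k$ and each constant $\gamma\in(0,1/2]$ there is $\eta\in(0,1/2)$ with the following property. Let $M_1,\dots,M_N$, with $N\le n$, be $k\times k$ matrix functions that are tame on $U$. Let $E_t$ and $F_t$ be matrices of sizes $k\times r$ and $r\times k$, independent of $\theta$, with entries in $[n^{-O(1)},n^{O(1)}]$. Suppose that*

$$\gamma M_t\le E_tF_t\le\tfrac12M_t\quad\text{on }U.\tag{6}$$

*If $M_1\cdots M_N$ is $(r,\eta)$-rigid at every point of $U$, then it is tame on $U$.*

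**Proof.** Put $\xi=\gamma^r/(100r)$, $\eta=\gamma^{3r}\xi$ and $K=\lceil L^3\rceil$. We may assume that $U$ is nonempty and $N>K$. All inequalities below hold at each point of $U$.

*Step 1: A consistent labelling.* For $s<t$ let

$$G(s,t)=F_sM_{s+1}\cdots M_{t-1}E_t,$$

with entries $g_{cc'}(s,t)$. By (6), for $s<u<t$,

$$G(s,u)G(u,t)\le G(s,t)\le\gamma^{-1}G(s,u)G(u,t).\tag{7}$$

The matrix $E_sG(s,t)F_t$ is within a factor $\gamma^{-2}$ of $M_s\cdots M_t$. Lemma 3 and (7) show that all matrices $G(s,t)$ and $G(s,u)G(u,t)$ are $(r,\xi)$-rigid.

The matrices $G(t,t+1)$ do not depend on $\theta$. By successively permuting the columns of $E_t$ together with the rows of $F_t$, we make the identity dominant in each of them. We claim that the identity is then dominant in every $G(s,t)$, and that

$$g_{cc}(s,t)\le2\gamma^{-1}g_{cc}(s,u)g_{cc}(u,t).\tag{8}$$

Use induction on $t-s$, and write $G=G(s,u)$ and $H=G(u,t)$. In the expansion used for Lemma 3, at least half the weight of the noninjective groups is not dominant. Their total weight is thus at most $2\xi\operatorname{per}(GH)$. The other terms sum to $\operatorname{per}G\operatorname{per}H$. Hence

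$$\prod_c(GH)_{cc}\le\operatorname{per}(GH)\le2\prod_cG_{cc}H_{cc}.$$

Since $(GH)_{cc}\ge G_{cc}H_{cc}$ for every $c$, this and (7) give (8). The identity also carries at least half of $\operatorname{per}(GH)$, hence a fraction at least $\gamma^r/2>\xi$ of $\operatorname{per}G(s,t)$. So it is dominant, and the claim follows. In particular, $g_{cc'}g_{c'c}\le2\xi g_{cc}g_{c'c'}$ for $c\ne c'$.

*Step 2: Changes of color are rare.* Let $E_t^c$ and $F_t^c$ be the $c$th column of $E_t$ and the $c$th row of $F_t$. Write

$$M_t=M_t'+\sum_cE_t^cF_t^c,\qquad\tfrac12M_t\le M_t'\le(1-\gamma)M_t.$$

The matrix $M_t'$ is tame. Indeed, $\log(e^y-1)$ is analytic near the fixed interval $[\log2,\log(1/\gamma)]$, so polynomials of degree $O(L^2)$ approximate it there with negligible error.

Expanding a product gives a sum over *markings*. Each time $t$ is either unmarked and contributes $M_t'$, or has a mark of color $c$ and contributes $E_t^cF_t^c$. Weights factorize at marked times. Let $z_c(s,t)$ be the part of $g_{cc}(s,t)$ in which every mark has color $c$, and put $z_c(s,s)=1$.

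Fix $c'\ne c$. Let $f(u)$ be the part of $g_{cc'}(s,u)$ with no mark of color $c'$ strictly between $s$ and $u$. Then $\sum_{s<u<t}f(u)g_{c'c'}(u,t)\le g_{cc'}(s,t)$. By (7) and (8),

$$g_{c'c}(u,t)\le\frac{g_{c'c}(s,t)}{g_{c'c'}(s,u)}\le\frac2\gamma\,\frac{g_{c'c}(s,t)}{g_{c'c'}(s,t)}\,g_{c'c'}(u,t).$$

The part of $g_{cc}(s,t)$ that uses color $c'$ is therefore

$$\sum_uf(u)g_{c'c}(u,t)\le\frac2\gamma\,\frac{g_{cc'}(s,t)\,g_{c'c}(s,t)}{g_{c'c'}(s,t)}\le\frac{4\xi}\gamma\,g_{cc}(s,t).$$

Summing over $c'$ gives $z_c(s,t)\ge\frac12g_{cc}(s,t)$. With (8), we obtain for $s\le u\le t$

$$z_c(s,u)z_c(u,t)\le z_c(s,t)\le8\gamma^{-1}z_c(s,u)z_c(u,t).\tag{9}$$

*Step 3: Each $\log z_c(s,t)$ is tame.* Drop the subscript $c$ and fix $u$. Under the normalized weights in $z(s,u+1)$, the marked times form an increasing Markov chain from $s$ to $u+1$. Its transition probability from $a$ to $a'$ is

$$y(a,a')\,z(a',u+1)/z(a,u+1),$$

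where $y(a,a')$ is the part of $z(a,a')$ without interior marks. This does not depend on $s$. It is at most $y(a,a')/z(a,a')\le2(1-\gamma)^{a'-a-1}$. By (9), the chain visits any prescribed later time with probability at least $\gamma/8$.

Suppose that $s<s'=u-2K^2$, and start two such chains at $s$ and $s'$. In each round, run the chain that is behind until it meets or passes the other. Each round produces a meeting with probability at least $\gamma/8$. Outside an event of negligible probability, no jump exceeds $K$ and the chains meet within $K$ rounds, hence before time $u$. From then on let them move together.

The first chain visits $u$ with probability $z(s,u)z(u,u+1)/z(s,u+1)\ge\gamma/8$. The coupling shows that this changes negligibly when $s$ is replaced by $s'$. Taking logarithms and summing over $u$ gives, up to a negligible error,

$$\log z(s,t)=\sum_{u=s}^{t-1}\log\frac{z(s_u,u+1)}{z(s_u,u)},\qquad s_u=\max(s,u-2K^2).$$

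Each $z$ on the right is 1, or a product of two constant vectors and at most $2K^2$ tame matrices $M_v'+E_v^cF_v^c$. So the sum is tame by Lemma 2.

*Step 4: The whole product.* Fix an entry of $M_1\cdots M_N$ and choose a marking with probability proportional to its weight. A *run* is a maximal sequence of successive marks of one color. A *gap* is the unmarked stretch before the first run, between two runs, or after the last run.

Any $K$ given times are all unmarked with probability at most $(1-\gamma)^K$. Next, condition on the position $t$ of the last mark of color $c$, and on the marking up to the start $s<t$ of a run of that color. This run continues to $t$ with probability $z_c(s,t)/g_{cc}(s,t)\ge1/2$. So more than $K$ runs of color $c$ occur with probability at most $2^{-K}$.

Group the markings by the colors and endpoints of their runs. With negligible relative error, we may keep only the groups with between 1 and $rK$ runs and with all gaps shorter than $K$. The weight of such a group has one factor $z_c(s,t)$ for each run and one short matrix product for each gap. Its logarithm is tame by Step 3.

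Each gap factor lies between $n^{-O(K)}$ and $n^{O(K)}$. The entries of $G(s,t)$ have ratios $n^{O(1)}$, because those of $F_s$ and $E_t$ do. Hence $z_c(s,t)$ is within a factor $n^{O(1)}$ of $z_1(s,t)$. By (9), the weight of every retained group is within a factor $n^{O(K^2)}$ of $z_1(1,N)$. Lemma 2 now applies to the sum of these weights. ∎

### 3.4 Proof of Theorem 6

Fix a machine for $P$, and let $P_i$ be its law from state $i$. We prove the following statement for $r=k+1,k,\dots,1$.

**$(S_r)$** *There are a constant $\eta_r\in(0,1/2)$, a partition $\Pi_r$ of $\Theta$ into polylogarithmically many cells, and a set $\mathcal G_r$ of words of length at most $n$, closed under taking factors, such that:*

- *$P_i(X_1^n\notin\mathcal G_r)$ is negligible for every $i$;*
- *if $w\in\mathcal G_r$ is nonempty and $M_w$ is $(r,\eta_r)$-rigid at some point of a cell, then $M_w$ is tame on that cell.*

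Statement $(S_{k+1})$ is trivial, since no $k\times k$ matrix is $(k+1,\eta)$-rigid. Every positive matrix is $(1,\eta)$-rigid. So $(S_1)$, followed by a refinement of each cell using (5) with $\delta=1/L$, proves the theorem.

Assume $(S_{r+1})$. Take $q$ and $C'$ from Lemma 4 with parameter $\eta_{r+1}$, and put $\delta=1/(2q\lceil L^3\rceil)$. Use (5) to refine each cell of $\Pi_{r+1}$. Within each new cell we then have $\Delta_w\le\delta$ for single letters, and for all words to which $(S_{r+1})$ applies there. Fix a new cell $U$ and a point $\theta^0\in U$.

**Claim.** *There is a constant $\eta\in(0,1/2)$ such that, for every nonempty $w\in\mathcal G_{r+1}$, the function $M_w$ is tame on*

$$U_w=\{\theta\in U:\ M_w(\theta)\text{ is }(r,\eta)\text{-rigid}\}.$$

To prove this, cut $w$ from the left into shortest pieces that are not $(r+1,\eta_{r+1})$-rigid at $\theta^0$. Each piece is a rigid or empty word followed by one letter. Group the pieces into blocks of $q$. The matrix of a block, and that of the remaining suffix, is a product of at most $2q$ matrices that are tame on $U$. So it is tame, and it varies over $U$ by at most $2q\delta\le1$ in the distance $\Delta$.

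Divide the matrix of block $t$ by its $(1,1)$ entry and call the result $M_t$. Its entries lie in $[e^{-B},e^B]$, and $e^{-1}M_t(\theta^0)\le M_t\le eM_t(\theta^0)$ on $U$. Lemma 4 gives $EF\le M_t(\theta^0)\le C'EF$.

Rescale so that each nonzero column of $E$ has maximum 1, and set to zero the rows of $F$ that correspond to zero columns. The entries of $F$ are then at most $e^B$. Add $e^{-2B}$ to every entry of $E$ and $F$. This increases each entry of $EF$ by at most $3re^{-B}$. After dividing $E$ by $2e(1+3r)$, we have (6) with $\gamma^{-1}=2e^2C'(1+3r)$.

Take $\eta$ from Lemma 5. On $U_w$ the product of the blocks is $(r,\eta)$-rigid by Lemma 3, hence tame. Restoring the scalar factors and multiplying by the matrix of the suffix proves the claim.

The set $U_w$ depends on $w$. We remove this dependence by sampling. Put $\eta_r=e^{-r}\eta$. Say that a word $y$ *separates* the pair $(\theta,\theta')\in U^2$ if it has a prefix $w$ with $\Delta_w(\theta,\theta')>\delta$, and the shortest such prefix is $(r,\eta_r)$-rigid at $\theta$. This prefix has $\Delta_w(\theta,\theta')\le2\delta\le1$, so both points belong to $U_w$.

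Let $y\in\mathcal G_{r+1}$. By Lemma 3, the sets $U_w$ decrease as $w$ runs through the prefixes of $y$. Apply Lemma 1 to the nonempty ones, with the degree supplied by the claim, and call the result $\Psi_y$. By (5), the two points of any pair separated by $y$ lie in different parts of the partition generated by $\Psi_y$.

For each state $i$, draw $\lceil L^2\rceil$ independent words of length $n$ from $P_i$. If a pair is separated with $P_i$-probability greater than $1/2$, then each of these words separates it and lies in $\mathcal G_{r+1}$ with probability at least $1/4$. There are only $n^{O(1)}$ pairs. So for some outcome, every such pair is separated by a drawn word in $\mathcal G_{r+1}$.

Split $U$ by the partition generated by the union of the corresponding sets $\Psi_y$. The union has polylogarithmic size, so the sign bound gives polylogarithmically many parts. Doing this for every $U$ defines $\Pi_r$. Any pair in a cell of $\Pi_r$ is separated with $P_i$-probability at most $1/2$, for every $i$.

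Fix such a pair and a position $s$. Cut $X_{s+1}^n$ successively into shortest pieces with $\Delta_w(\theta,\theta')>\delta$. The cuts are stopping times. Given the past and the hidden state at a cut, the next piece is completed and is $(r,\eta_r)$-rigid at $\theta$ with probability at most $1/2$. So the first $\lceil L^3\rceil$ pieces are all complete and rigid with probability at most $2^{-L^3}$. The union of these events over all pairs and positions has negligible probability.

Outside this union, consider a factor $w$ that is $(r,\eta_r)$-rigid at $\theta$, and cut from its first letter. By Lemma 3 all its complete pieces are rigid, so there are fewer than $\lceil L^3\rceil$ of them. Hence

$$\Delta_w(\theta,\theta')\le2\delta\lceil L^3\rceil\le1\quad\text{for all }\theta'\text{ in the cell of }\theta.$$

Let $\mathcal G_r$ consist of the words in $\mathcal G_{r+1}$ for which this holds for every $\theta$ and every factor that is $(r,\eta_r)$-rigid at $\theta$. For such a factor $w$, the whole cell of $\theta$ lies in $U_w$, where $M_w$ is tame. This proves $(S_r)$. ∎

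### 3.5 Proof of Theorem 5

We first record a crude bound. Put $\widehat P(w)=\sup_{Q\in\mathcal H_k}Q(w)$. Note that $\widehat P(ww')\le\widehat P(w)\widehat P(w')$, and that $\widehat P=1$ on letters and on the empty word.

**Lemma 6.** *There is an integer $b=b(k,m)$ such that, for $n\ge2$, $t\le n$, $\mathcal B\subseteq\mathcal H_k$ and $W\subseteq\mathcal A^t$,*

$$\sum_{x\in W}\sup_{P\in\mathcal B}P(x)\le n^b\Big(\sup_{P\in\mathcal B}P(W)+e^{-n}\Big),\qquad e\sum_{x\in\mathcal A^t}\widehat P(x)\le n^b.$$

**Proof.** Round every entry of $T$ and $\pi$ up to a number $e^{-j/n}$ with $0\le j\le n^2$. Formula (3) then gives a weight $\bar P\ge P$, and only $n^{O(1)}$ different weights occur.

Let $P^+\ge P$ be the weight obtained by adding $e^{-n}$ to every entry instead. Its total mass is $1+O(ne^{-n})$, and $\bar P\le e^2P^+$. So $\bar P(W)\le e^2P(W)+O(ne^{-n})$. Summing over the weights that arise from $\mathcal B$ gives the first bound. The second follows after enlarging $b$. ∎

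In particular, $R_n^*(\mathcal H_k)+1\le bL$. By Markov's inequality and a union bound, for any source $P$ and any $\lambda\ge1$,

$$P\Big(\widehat P(X_{s+1}^t)\le\lambda P(X_{s+1}^t\mid X_1^s)\text{ for all }0\le s\le t\le n\Big)\ge1-\frac{n^{b+2}}\lambda.\tag{10}$$

Now fix a representation $(T,\pi)$ of each $Q\in\mathcal H_k$, padded to $k$ states, and let $(T^0,\pi^0)$ represent $P$. Apply Theorem 6 with matrix size $2k$ and $A=3b+16$. Round the entries of the block diagonal machine $S=T\oplus T^0$ up to the grid of that theorem. This gives $\theta=\theta(Q)$ with

$$S_a\le M_a(\theta)\le e^{1/n^2}(S_a+n^{-A}\mathbf J),$$

where $\mathbf J$ is the matrix of ones. Put $Q$ and $Q'$ in the same class if $\theta(Q)$ and $\theta(Q')$ lie in one cell and their initial distributions have the same values of $\lfloor L\log(\pi(i)+n^{-A})\rfloor$ for all $i$. There are polylogarithmically many classes.

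We work on the intersection of the event in Theorem 6 with the event in (10) for $\lambda=n^{b+4}$. It has probability at least $1-1/n$. Let $w=X_1^t$, and expand the product of the matrices $S_a+n^{-A}\mathbf J$ along $w$.

The entries of a product of matrices $S_a$ along a factor are at most the value of $\widehat P$ on that factor. In a term with $j\ge1$ copies of $\mathbf J$, apply (10) to the $j$ corresponding letters and to the $j+1$ factors around them. This bounds each entry of the term by $n^{-Aj}(2k)^{2j}\lambda^{2j+1}P(w)$. There are at most $n^j$ such terms. Summing over $j$ gives

$$S_w\le M_w(\theta)\le e^{1/n}\big(S_w+n^{-2}P(w)\mathbf J\big).\tag{11}$$

For $Q,Q'$ in one class there is $\alpha>0$ with $\alpha M_w(\theta')\le M_w(\theta)\le e^{1/L}\alpha M_w(\theta')$. Multiply the first inequality by $(0,\pi^0)$ on the left and by $\mathbf 1$ on the right. Since $P(w)>0$ almost surely, (11) gives $\alpha\le1+o(1)$. The second inequality, multiplied by $(\pi',0)$ and $\mathbf 1$, then gives

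$$\pi'T_w\mathbf 1\le(1+o(1))\big(Q'(w)+2kn^{-2}P(w)\big).$$

Finally, $Q(w)\le e^{1/L}(\pi'T_w\mathbf 1+kn^{-A}\lambda P(w))$. These two bounds imply (4). ∎

## 4 Analysis of the Minimax Redundancy

We first show that a mixture with small average redundancy gives substantial weight to sources that resemble any given member of $\mathcal S$. We then show that the sources resembled by a fixed list of $k$ sources have a small sum in (1). By enlarging $C$, we may assume that $n$ is large.

### 4.1 Shadowing

Put $n_1=n^{2b+1}$. Let $\Gamma=L^{O(1)}$ be the bound on the number of classes in Theorem 5 at length $n_1$, and put $\beta=1/(2\Gamma L^3)$. Write $X=X_1^n$.

A source $Q$ *shadows* the triple $(T,\pi,I)$ if, with probability at least $\beta$ under $(T,\pi)$, the chain visits all states of $I$ by time $n/2$ and $Q(X)\ge P_{T,\pi}(X)/n_1$.

By the minimax theorem for redundancy [7, 11], the minimum defining $\overline R_n=\overline R_n(\mathcal S)$ is attained in the closed convex hull of the laws of $\mathcal S$ on $\mathcal A^n$. Since $\mathcal A^n$ is finite, some finite mixture is at least $e^{-1/2}$ times this minimizer. So there is a finitely supported prior $\omega$ on $\mathcal S$ whose mixture $P_\omega$ satisfies $D_n(P\|P_\omega)\le\overline R_n+1/2$ for all $P\in\mathcal S$.

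**Lemma 7.** *Let $P=P_{T,\pi}\in\mathcal S$, and suppose that the chain visits all of $I$ by time $n/2$ with probability $p>0$. If $h=(\overline R_n+1)/p\le2bL$, then*

$$\omega\{Q:\ Q\text{ shadows }(T,\pi,I)\}\ge e^{-h}L^{-O(1)}.$$

**Proof.** Let $Y=\log(P(X)/P_\omega(X))$. Its negative part has mean at most $1/e$, so $\mathbf EY^+\le ph$. By Markov's inequality, $\Pr(Y>h+1)\le p-p/(h+1)$. Since $p\ge1/h$, with probability at least $p/(h+1)\ge L^{-3}$ the set $I$ is visited in time and $Y\le h+1$.

Apply Theorem 5 to $P$ at length $n_1$, and choose a representative $Q_U$ of each class $U$. Discard the event that (4) fails. Discard also the event that $Q_U(X)>4\Gamma L^3P(X)$ for some $U$, whose probability is at most $1/(4L^3)$. An event of probability at least $1/(2L^3)$ remains. On it, some class $U$ satisfies

$$\sum_{Q\in U}\omega(Q)Q(X)\ge e^{-h-1}P(X)/\Gamma.\tag{12}$$

Fix a class $U$ for which (12) holds on a subevent of probability at least $\beta$.

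On this subevent, (4) gives $Q(X)\le6\Gamma L^3P(X)$ for all $Q\in U$. Hence $\omega(U)\ge e^{-h-1}/(6\Gamma^2L^3)$.

By (12), some $Q\in U$ also has $Q(X)\ge e^{-h-1}P(X)/\Gamma\ge3P(X)/n_1$. By (4), every $Q'\in U$ then has $Q'(X)\ge P(X)/n_1$. So every member of $U$ shadows $(T,\pi,I)$. ∎

For $Q_1,\dots,Q_k\in\mathcal H_k$, let $\mathcal B(Q_1,\dots,Q_k)$ be the set of sources $P_{T,\pi}$, with $\pi$ arbitrary, whose machine $T$ has at most $k$ states and the following property. Each state of $T$ lies in a set $I$ such that some triple $(T,\pi',I)$ is shadowed by some $Q_j$.

**Lemma 8.** *Uniformly in $Q_1,\dots,Q_k$, the class $\mathcal B=\mathcal B(Q_1,\dots,Q_k)$ satisfies*

$$\sum_{x\in\mathcal A^n}\sup_{P\in\mathcal B}P(x)\le L^{O(1)},\qquad\mathcal N_n(\mathcal B)\le L^{O(1)}.$$

**Proof.** Let $S$ be the direct sum of $k$-state machines for $Q_1,\dots,Q_k$. Let $\mu(w)$ be the largest probability of $w$ from any of its $k^2$ states. Put $\lambda=n^{b+2}n_1^2$, and call $w$ *fit* if $\widehat P(w)\le\lambda\mu(w)$. By (10), under each $Q_j$ all factors of $X$ are fit with probability at least $1-n_1^{-2}$.

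Suppose that $Q_j$ shadows $(T,\pi',I)$. The words that have an unfit factor and satisfy $P_{T,\pi'}\le n_1Q_j$ have total $P_{T,\pi'}$-probability at most $1/n_1\le\beta/2$. So with probability at least $\beta/2$, the chain visits all of $I$ by time $n/2$ and all factors are fit. Apply the strong Markov property at the first visit to a state $i\in I$. With $\ell=\lfloor n/2\rfloor$ we get

$$P_{T,i}(\text{all prefixes of }X_1^\ell\text{ are fit})\ge\beta/2.\tag{13}$$

For $P=P_{T,\pi}\in\mathcal B$ this holds for every state $i$.

Cut the output of $P$ into pieces, ending each piece as soon as it is unfit or has length $\ell$. By (13), each piece has length $\ell$ with conditional probability at least $\beta/2$. Three such pieces cover $n$ letters. So with probability at least $1-3e^{-L^2}$,

$$X=w_1a_1\cdots w_sa_s,\qquad s\le3\lceil2L^2/\beta\rceil,$$

where the $w_i$ are fit and the $a_i$ are letters. In that case $P(X)\le\lambda^s\prod_i\mu(w_i)$.

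Let $V\in\mathcal H_{k^2}$ have the uniform initial distribution and the machine

$$(1-1/n)S_a+(nmk^2)^{-1}\mathbf J.$$

This source can jump at each letter $a_i$ to the best state for the next word. Therefore

$$V(X)\ge\tfrac14k^{-2}(nmk^2)^{-s}\prod_i\mu(w_i).$$

Consequently there is a polylogarithmic $K_1$ such that every $P\in\mathcal B$ satisfies $P(X)\le e^{K_1}V(X)$ with $P$-probability at least $1-3e^{-L^2}$.

Apply Theorem 5 to $V$ at the much greater length $n_2=\lceil e^{K_1+L^2}\rceil$. The number $\Gamma_2$ of classes is at most $(\log n_2)^C$, which is still polylogarithmic in $n$. Let $W\subseteq\mathcal A^n$ be the set on which the conclusion of that theorem fails at $t=n$. Then $V(W)\le1/n_2$, so $P(W)\le4e^{-L^2}$ for every $P\in\mathcal B$.

By Lemma 6, the set $W$ contributes at most 1 to the sum in the statement. Outside $W$, compare each source with a representative of its class using (4). This bounds the rest of the sum by $\frac54\Gamma_2+1$.

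Finally, two sources of $\mathcal B$ in one class have total variation distance at most $\frac14+1/n_2+4e^{-L^2}\le\frac12$. So $\mathcal N_n(\mathcal B)\le\Gamma_2$. ∎

### 4.2 Proof of Theorems 1–3

We begin with Theorem 3. If $\kappa(\overline R_n+1)>2bL$, it follows from Lemma 6. Otherwise draw $Q_1,\dots,Q_k$ independently from $\omega$, and put $\mathcal B=\mathcal B(Q_1,\dots,Q_k)$.

A source $P\in\mathcal S$ belongs to $\mathcal B$ whenever $Q_j$ shadows $(T,\pi_j,I_j)$ for each $j\le q$. By Lemma 7,

$$\Pr(P\in\mathcal B)\ge\alpha:=e^{-\kappa(\overline R_n+1)}L^{-O(1)},$$

uniformly in $P\in\mathcal S$. Thus $\mathbf E\sup_{P\in\mathcal B}P(x)\ge\alpha\sup_{P\in\mathcal S}P(x)$ for every $x$. Summing over $x$ and using Lemma 8 gives $\alpha e^{R_n^*(\mathcal S)}\le L^{O(1)}$, which is Theorem 3. Counting the expected number of members of a separated family that fall in $\mathcal B$ gives, in the same case,

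$$\log\mathcal N_n(\mathcal S)\le\kappa(\overline R_n+1)+O(\log L).\tag{14}$$

For Theorem 2, take $I_j=\{j\}$ and start the chain in state $j$. Then $p_j=1$ and $\kappa\le k$.

For Theorem 1, put $\tau=n/(8\log L)$. From any state, a given state is missed for $\lceil2\tau\rceil$ steps with probability at most $1/2$. So the probability $p$ of visiting every state by time $n/2$ satisfies

$$1-p\le k\,2^{-\lfloor n/(2\lceil2\tau\rceil)\rfloor}\le1/L.$$

We may therefore take $q=1$ and $\kappa=(1-1/L)^{-1}\le2$. Since $\overline R_n+1\le bL$, Theorem 3 and (14) bound both $R_n^*$ and $\log\mathcal N_n$ by $\overline R_n+O(\log L)$.

For the reverse bound, take a separated family of size $\mathcal N_n(\mathcal S)$. Every $P\in\mathcal S$ is within total variation distance $1/2$ of some member $Q$, so $P\{x:P(x)>4Q(x)\}\le2/3$. With probability at least $1/3-1/L\ge\beta$, all states are visited in time and $P(X)\le4Q(X)$. Hence $P\in\mathcal B(Q,\dots,Q)$. Lemma 8 now gives

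$$\overline R_n\le R_n^*\le\log\mathcal N_n+O(\log L).\qquad∎$$

### 4.3 Proof of Corollary 1

Let $w$ be the word, put $f(i)=P_{T,i}(w)$, and let $\bar f$ be the stationary mean of $f$. This is the limiting frequency of $w$. Let $\sigma$ be the hitting time of state 1. The function

$$u(i)=\mathbf E_i\sum_{t<\sigma}(f(Z_t)-\bar f)$$

is bounded by the mean hitting time and satisfies $u(i)-\mathbf E_iu(Z_1)=f(i)-\bar f$. So $\sum_{t<n}(f(Z_t)-\bar f)$ is a martingale with bounded increments plus a bounded term. Also, the variables $\mathbf 1\{X_{t+1}^{t+|w|}=w\}-f(Z_t)$ are centered and uncorrelated at lags of at least $|w|$.

The empirical frequency of $w$ therefore estimates $\bar f$ with mean square error $O(1/n)$, uniformly on $\mathcal S$. By Chebyshev's inequality, sources whose frequencies differ by a large multiple of $n^{-1/2}$ have distance greater than $1/2$. Thus $\log\mathcal N_n\ge\frac12L-O(1)$, and Theorem 1 gives the result. ∎

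### 4.4 Proof of Theorem 4

Choose integers $N_j$ with $N_1$ large and $N_{j+1}\ge e^{N_j}$. Let $\mathcal U_n$ be the set of multiples of $n^{-1/2}$ in $[1/4,3/4]$. We use the inequality

$$e^{R_n^*}\ge\sum_\nu P_\nu(W_\nu),\tag{15}$$

valid for sources $P_\nu$ in the class and disjoint sets $W_\nu\subseteq\mathcal A^n$.

*(i)* Let $\mathcal S_n$ consist of the following machines, with all initial distributions. State $i$ emits 1 with probability $u_i\in\mathcal U_n$. Independently, the chain moves to the next state of a $k$-cycle with probability $1/(n\log n)$, and otherwise stays. Let $\mathcal S$ be the union of the classes $\mathcal S_{N_j}$ and the memoryless sources. Fix $n=N_j$.

Take $2k$ consecutive windows of length $\lfloor n/(2k)\rfloor$. Under a stationary source in $\mathcal S_n$, with probability at least a constant times $L^{-(k-1)}$, the chain starts in state 1, moves once in each of the windows $2,4,\dots,2k-2$, and makes no other move. Given such a path, with probability bounded below by a positive constant, the frequency of ones in window $2i-1$ differs from $u_i$ by less than $1/(2\sqrt n)$ for every $i$. These sets of words are disjoint for different $(u_1,\dots,u_k)$. By (15), $R_n^*\ge\frac k2L-O(\log L)$, already for the stationary members.

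For the upper bound, code with the average $Q$ of three distributions:

- the normalized maximum likelihood distribution of the memoryless class, whose redundancy is $\frac12L+O(1)$ [18];
- the normalized maximum likelihood distribution of $\mathcal H_k$;
- the uniform mixture of the sources in $\bigcup_{i<j}\mathcal S_{N_i}$ with a deterministic initial state.

The last mixture has $L^{O(1)}$ components. By convexity, sources in $\mathcal S_{N_i}$ with $i<j$ have divergence $O(\log L)$ from $Q$.

For $i\ge j$, condition on whether the chain moves in the first $n$ steps. This gives $P=(1-\varepsilon)P_0+\varepsilon P_1$, where $0<\varepsilon\le1/L$, the law $P_0$ is a mixture of memoryless sources, and $P_1\le\widehat P/\varepsilon$. By convexity,

$$D_n(P\|Q)\le D_n(P_0\|Q)+\varepsilon\big(bL+\log(3/\varepsilon)\big)\le\tfrac12L+O(1).\tag{16}$$

*(ii)* Let $J=\lfloor\frac12\log_2n\rfloor$ and $\delta=(\log L)^{-2}$. For $1\le j\le J$, machine $j$ moves from state 1 to state 2 with probability $2^{-j}$, and from state 2 to state 1 with probability $8(\log L)/n$. It emits 1 with probability $\delta$ on a move from state 1 to state 2, and emits 0 in every other case. Take the $2J$ sources with a deterministic initial state. The hypotheses of both theorems hold.

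Each of these sources has $P(X\ne0^n)\le\delta(1+8\log L)$. Coding with the average of the point mass at $0^n$ and the uniform mixture of the class gives

$$\overline R_n\le\log2+\delta(1+8\log L)\log(4J)=O(1).$$

Started in state 1, machine $j$ emits its first 1 in $(2^j,2^{j+1}]$ with probability at least $\delta/8$. By (15), $R_n^*\ge\log(J\delta/8)=(1-o(1))\log L$.

*(iii)* Now let $\mathcal S_n$ consist of the following stationary sources. State 1 always emits 0, and state 2 emits 1 with probability $u\in\mathcal U_n$. State 2 has stationary probability $1/\log n$. At each step, with probability $n^{-2}$, the state is redrawn from the stationary law. Put $\mathcal S=\bigcup_j\mathcal S_{N_j}$ and fix $n=N_j$.

A source in $\mathcal S_n$ stays in state 2 throughout with probability at least $1/(2L)$. The frequency argument of part (i) gives $R_n^*\ge\frac12L-O(\log L)$.

For $i\ge j$, a source in $\mathcal S_{N_i}$ visits state 2 in the first $n$ steps with probability $O(1/L)$. Use the code of part (i), with its first component replaced by the point mass at $0^n$. The computation in (16) bounds the divergence of these sources by $O(1)$. Sources with $i<j$ again cost $O(\log L)$. Hence $\overline R_n=O(\log\log n)$ along the sequence. ∎
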